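# BEYOND THE LINE: LOCAL DECOMPOSITION OF WASSERSTEIN DISTANCES IN METRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On one real feature, the transport margins of all threshold splits add up to a Wasserstein cost: $\int\mathcal M_p(t)\,dt=W_{p+1}^{p+1}/(2^p(p+1))$. We extend this identity from the line to metric spaces, for every $p>0$, by splitting on jointly Lipschitz features. For any two class conditionals, such splits recover at least the fraction $p^p/(p+1)^{p+1}$ of the full transport cost. Thus $W_2$ is recovered within a factor of two in every dimension. In a geodesic space, subdividing the transport drives the fraction to one and gives an exact identity with the one-dimensional constant. The features can also be chosen without labels: for any $n$ points, one family recovers $W_{p+1}$ for every labeling within a factor $O_p(\log^3 n)$. A logarithmic loss is necessary, and features fixed before the points are seen lose a power of $n$, even in the plane.

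## 1 INTRODUCTION

The transport margin $\mathcal M_p(t)$ integrates the certified robust advantage of a split over all perturbation radii. The central theorem of *Beyond Impurity* (Anonymous, 2027, Theorem 4) states that for class conditionals $\mu_\pm$ on the line,

$$\int_{\mathbb R}\mathcal M_p(t)\,dt=V_p(\mu_+,\mu_-),\qquad V_p:=\frac{W_{p+1}^{p+1}}{2^p(p+1)}.\tag{1}$$

This accounting breaks down with two features. Place the classes on the two pairs of opposite corners of a unit square. Every coordinate margin vanishes, although $W_2=1$.

The known extensions recover only part of the distance. Oblique splits lead to sliced distances, which control $W_2$ on a ball of $\mathbb R^m$, $m\ge2$, with Hölder exponent at best $2/(m+2)$ (Zighem, 2026). One nonlinear Lipschitz feature recovers $W_1$ (Lopes dos Santos et al., 2026), but in general not $W_2$. Nguyen (2026) allows several jointly Lipschitz features and obtains a lower bound on $W_2$ that is exact for Gaussians. To our knowledge, no constant-factor converse was known for any order above one (Appendix A).

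This paper proves that converse, using one construction throughout. A transport potential evolves under the Hopf–Lax formula, and each of its level sets sweeps through the space. The time at which a level set reaches a point is our feature.

**Contributions.** **(1)** An extension of (1) to all Polish metric spaces up to a dimension-free constant, and to geodesic spaces as an exact limit (Theorem 1). **(2)** One label-free family that serves every labeling of a sample up to a polylogarithmic factor (Theorem 2). **(3)** Examples showing that the limit, a logarithmic loss, and access to the unlabeled points are each necessary (Theorem 3).

## 2 TRANSPORT MARGINS IN METRIC SPACES

### 2.1 Admissible features

Fix $p>0$, and write $q=p+1$, $W=W_q$ and $K=q^q/p^p$. The space $(\mathcal X,d)$ is complete and separable, and all distributions have finite $q$th moments. Positive constants $c,C$ depend only on $p$ and may change between lines.

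For a feature $\psi:\mathcal X\to\mathbb R$ with class-conditional CDFs $F_\pm$, the profile and margin of Anonymous (2027) are

$$\Phi^\psi_t(r)=[F_+(t-r)-F_-(t+r)]_++[F_-(t-r)-F_+(t+r)]_+,\qquad \mathcal M^\psi_p(t)=p\int_0^\infty r^{p-1}\Phi^\psi_t(r)\,dr.$$

**Definition 1 (Total margin).** *A family is a $\sigma$-finite measure $\Lambda$ on a measurably parametrized collection of Lipschitz features. It is* admissible *if*

$$\int|\psi(u)-\psi(v)|^q\,d\Lambda(\psi)\le d(u,v)^q\quad\text{for all }u,v\in\mathcal X.$$

*Its total margin is $\mathcal T_\Lambda(\mu_+,\mu_-)=\iint\mathcal M_p^\psi(t)\,dt\,d\Lambda(\psi)$. We write $\mathcal T$ for the supremum over admissible families.*

Admissibility is the feasibility condition of Nguyen (2026). Applying (1) to each feature gives

$$2^pq\,\mathcal T_\Lambda(\mu,\nu)=S_\Lambda(\mu,\nu)^q,\qquad S_\Lambda(\mu,\nu)^q:=\int W^q(\psi_\#\mu,\psi_\#\nu)\,d\Lambda(\psi).\tag{2}$$

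The function $S_\Lambda$ is a pseudometric, and $S_\Lambda^q$ is convex in $(\mu,\nu)$ and linear in $\Lambda$. For admissible $\Lambda$, pushing an optimal coupling through each feature shows that $S_\Lambda\le W$. Hence $\mathcal T\le V_p$.

**Margin semantics.** Dividing a feature by its Lipschitz constant, and multiplying its weight by the $q$th power of that constant, preserves admissibility and total margin. So every feature may be taken 1-Lipschitz. A positive value of $\Phi_t^\psi(r)$ then certifies balanced accuracy $\frac12(1+\Phi_t^\psi(r))$ against all perturbations of size $r$ in $\mathcal X$.

### 2.2 The decomposition

**Theorem 1 (Local decomposition in metric spaces).** *For every $N\ge1$ and every chain of distributions $\mu_-=\mu_0,\mu_1,\dots,\mu_N=\mu_+$,*

$$V_p(\mu_+,\mu_-)\le\kappa_N\,N^p\sum_{k=1}^N\mathcal T(\mu_k,\mu_{k-1}),\qquad \kappa_N=\min_{\theta>0}\,(1+\theta)^p\Big(1+\frac1{N\theta}\Big).\tag{3}$$

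*Here $\kappa_1=K$ and $\kappa_N=1+O_p(N^{-1/2})$. In particular,*

$$\frac{p^p}{(p+1)^{p+1}}\,V_p\le\mathcal T\le V_p.\tag{4}$$

*If $\mathcal X$ is geodesic, for example $\mathbb R^m$ with any norm, then*

$$\lim_{N\to\infty}\ \inf_{\mu_1,\dots,\mu_{N-1}}N^p\sum_{k=1}^N\mathcal T(\mu_k,\mu_{k-1})=\frac{W_{p+1}^{p+1}(\mu_+,\mu_-)}{2^p(p+1)},\tag{5}$$

*and equally spaced points of a displacement interpolation attain the limit.*

On the line the identity feature attains $\mathcal T$, and (5) holds already at $N=1$, where it is (1). For $p=1$ the theorem gives

$$\tfrac1{16}W_2^2\le\mathcal T\le\tfrac14W_2^2,\qquad\kappa_N=(1+N^{-1/2})^2,$$

with no assumption on dimension, curvature or densities. The features come from the following lemma.

**Lemma 1 (Arrival times).** *Let $F$ be finite and $g:F\to\mathbb R$. For $\xi\in[0,\infty)^F$, $\tau>0$ and $\lambda\in\mathbb R$, set*

$$Q_\tau(\xi)=\min_{w\in F}\{g(w)+\xi_w^q/\tau^p\},\qquad A_\lambda(\xi)=\inf\{\tau>0:Q_\tau(\xi)\le\lambda\}.$$

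*Along an affine segment $\xi(\sigma)$, $0\le\sigma\le1$, of sup-norm length $\delta$,*

$$|\partial_\sigma A|^q\le K\delta^q\,|\partial_\lambda A|\quad\text{a.e. on }\{0<A<\infty\}.\tag{6}$$

*For $0<a<b$, the functions $A_\lambda$ clipped to $[a,b]$, with weight $d\lambda/(K(b-a))$, form an admissible family for the sup norm.*

When $F\subset\mathcal X$, we evaluate these functions at the distance vector $\xi(v)=(d(w,v))_{w\in F}$. This map is 1-Lipschitz, so the family is admissible on $\mathcal X$.

**Why the constant is exact.** The number $K$ in (6) is also the best constant in the scalar inequality

$$K\Delta^p\,(x-\Delta)_+\le|x|^q\qquad(\Delta>0),\tag{7}$$

which is tight at $x=q\Delta/p$. The two occurrences of $K$ cancel in the proof. The only remaining loss comes from the ends of the time windows.

### 2.3 Features chosen without labels

The features in Theorem 1 depend on the two classes, whereas (1) uses the same feature for every labeling. This property also extends.

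**Theorem 2 (Label-free decomposition).** *For any $x_1,\dots,x_n\in\mathcal X$, $n\ge2$, there is an admissible family $\Lambda$ with the following property. For every labeling with class sizes $n_\pm\ge1$, the empirical class conditionals satisfy*

$$\frac{V_p}{(CB\log^2n)^{p+1}}\le\mathcal T_\Lambda\le V_p,\qquad B=\min\Big\{\log n,\ \frac n{\min(n_+,n_-)}\Big\}.$$

The loss in distance is $O_p(\log^2n)$ for balanced classes and $O_p(\log^3n)$ under any imbalance. It does not depend on the dimension or on the spread of the points. The main step treats a bounded range of scales.

**Proposition 1 (One range of scales).** *Let $X$ be a metric space of diameter at most 1 with at most $n$ points, $n\ge2$, identified with its distance vectors in $[0,\infty)^X$. Let $\rho$ be a distribution with full support on $X$, and let $L\ge1$ be an integer. There is a family $\Lambda$, admissible on $[0,\infty)^X$ with the sup norm, such that whenever $\rho=\pi\mu_++(1-\pi)\mu_-$ with $0<\pi<1$,*

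$$W(\mu_+,\mu_-)\le CBL\log n\,\big(S_\Lambda(\mu_+,\mu_-)+2^{-L/q}\big),\qquad B=\min\Big\{\log n,\frac1{\min(\pi,1-\pi)}\Big\}.$$

**Corollary 1 (Population version).** *Let $\rho$ have support of diameter at most 1 in an $m$-dimensional normed space. One admissible family satisfies*

$$W\le Cm^2\log^4(2m/W)\,S_\Lambda$$

*for all distinct class conditionals with pooled distribution $\rho$ and positive class priors.*

Knowing the unlabeled distribution therefore replaces the Hölder loss of oblique splits by a logarithmic one.

## 3 LOWER BOUNDS

**Theorem 3 (Necessary losses).** *Let $p>0$.*

*(a) On a circle there are distributions for which the infimum in (5) is strictly below $V_p$ for every finite $N$.*

*(b) For arbitrarily large $n$ there is an $n$-point metric space on which every admissible family has a labeling with $\mathcal T_\Lambda\le CV_p/\log^{p+1}n$ and $V_p>0$.*

*(c) For every admissible family on the Euclidean plane there are arbitrarily large balanced samples with $\mathcal T_\Lambda\le Cn^{-p/(p+1)}V_p$ and $V_p>0$.*

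The worst-case loss is thus constant when the features may depend on the labels, polylogarithmic when they may depend only on the points, and at least polynomial when they are fixed in advance.

## 4 LIMITATIONS

We do not know whether the constant in (4) or the rate of $\kappa_N$ is optimal. The label-free loss lies between $\log n$ and $\log^3n$, and we do not determine its exponent. The features are nonlinear, and the families are continuous mixtures. We make no claim about running time, empirical performance or the risk of a greedy tree.

## 5 CONCLUSION

Certified threshold splits account for Wasserstein distances in any dimension, once the features follow the geometry of the data. They do so up to a constant in one step, exactly in the limit of short steps, and up to logarithms without labels. An efficient construction of small label-free families is the natural next problem.

## A RELATED WORK

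**Decompositions and slicing.** The profile and (1) are taken from Anonymous (2027). Related CDF representations appear in Bobkov & Ledoux (2019). The closest multivariate work is Nguyen (2026), who introduced the supremum of (2) as the optimal sliced Wasserstein distance and proved the upper bound by $W$. Inequality (4) shows that its nonlinear version, over all Lipschitz features, is equivalent to $W$. Single Lipschitz features are studied by Lopes dos Santos et al. (2026) and Díaz Martín et al. (2026). For $p=0$, Kantorovich–Rubinstein duality gives equality, and tree embeddings give a label-free logarithmic approximation (Charikar, 2002; Fakcharoenphol et al., 2004).

**Dynamic transport.** Equation (5) has the form of the formula of Benamou & Brenier (2000), with margins in place of kinetic energy. Telescoping a Hopf–Lax evolution along a curve follows Kuwada (2010). The use of level sets with variable spacing was suggested by the extended Nash-Williams criterion for resistance (see Lyons & Peres, 2016). Step 5 below is a discrete analogue of the comparison of Peyre (2018).

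**Random partitions.** Proposition 1 uses the random ordering of Calinescu et al. (2001), the volume telescoping of Fakcharoenphol et al. (2004), and the price argument of Räcke (2008). Mixing two lengths follows Ghaffari et al. (2021). Our additions are the arrival times, which turn partitions into admissible features, and the expansion of a potential over a two-parameter grid.

## B PROOFS

**Lemma 1 (arrival times).** By continuity and monotonicity in $\tau$, we have $Q_\tau\le\lambda$ exactly when $A_\lambda\le\tau$. For $\lambda\notin g(F)$,

$$A_\lambda(\xi)=\min_{w:\,g(w)<\lambda}\xi_w^{q/p}(\lambda-g(w))^{-1/p},$$

where an empty minimum is infinite. Locally this is a finite minimum of $C^1$ functions of $(\sigma,\lambda)$. Its gradient therefore equals that of a minimizing term almost everywhere. If $w$ is minimizing and $A>0$, then

$$|\partial_\sigma A|\le\frac{qA\delta}{p\,\xi_w},\qquad|\partial_\lambda A|=\frac{A}{p(\lambda-g(w))}=\frac{A^q}{p\,\xi_w^q}.$$

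This proves (6). The clipped function $\psi_\lambda$ is Lipschitz in $\xi$ for $\lambda\notin g(F)$, is nonincreasing in $\lambda$, and also satisfies (6) almost everywhere. By Jensen's inequality,

$$\int|\psi_\lambda(\xi(1))-\psi_\lambda(\xi(0))|^q\,d\lambda\le K\delta^q\int_0^1\!\!\int|\partial_\lambda\psi|\,d\lambda\,d\sigma\le K\delta^q(b-a).\qquad\square$$

**Theorem 1 (local decomposition in metric spaces).** Fix a finite $F\subset\mathcal X$, a function $g$ on it, and $0<\varepsilon<\theta$. Put $\Delta=1/N$ and $S_k^q=2^pq\,\mathcal T(\mu_k,\mu_{k-1})$. For step $k$, let $\psi_\lambda$ be $A_\lambda$ clipped to

$$[a,b]=[(k-1)\Delta+\varepsilon,\ k\Delta+\theta].$$

Let $(U,U')$ couple $(\psi_\lambda)_\#\mu_k$ and $(\psi_\lambda)_\#\mu_{k-1}$ optimally. Clipping does not affect comparisons with thresholds in $(a,b)$, so (7) gives

$$\int_a^{b-\Delta}\big[\mu_k(A_\lambda>\tau+\Delta)-\mu_{k-1}(A_\lambda>\tau)\big]d\tau\le\mathbb E(U-U'-\Delta)_+\le\frac{\mathbb E|U-U'|^q}{K\Delta^p}.$$

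Integrate over $\lambda$. On the left, use $\{A_\lambda>\tau\}=\{Q_\tau>\lambda\}$ and the layer-cake formula, which applies because $Q_\tau$ is bounded below and integrable. On the right, use Lemma 1. The factor $K$ cancels, leaving

$$\int_\varepsilon^\theta\Big[\int Q_{k\Delta+\tau}\,d\mu_k-\int Q_{(k-1)\Delta+\tau}\,d\mu_{k-1}\Big]d\tau\le(\theta+\Delta)N^pS_k^q.$$

The left side telescopes in $k$. Since $Q_\tau$ is nonincreasing in $\tau$,

$$(\theta-\varepsilon)\Big[\int Q_{1+\theta}\,d\mu_+-\int Q_\varepsilon\,d\mu_-\Big]\le(\theta+\Delta)N^p\sum_kS_k^q.\tag{8}$$

By Kantorovich duality (Villani, 2009, Theorem 5.10), $W^q/(1+\theta)^p$ is the supremum of $\int f\,d\mu_+-\int g\,d\mu_-$ over bounded continuous pairs with $f(v)-g(w)\le d(v,w)^q/(1+\theta)^p$. Take such a pair, and let $F$ increase to a countable dense set. We always have $Q_{1+\theta}\ge f$, while $Q_\varepsilon$ decreases to a limit that is at most $g$. By monotone convergence, (8) holds with its bracket replaced by $W^q/(1+\theta)^p$. Letting $\varepsilon\to0$ proves (3).

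For $N=1$ the minimizer is $\theta=1/p$, which gives $\kappa_1=K$ and (4). Taking $\theta=N^{-1/2}$ gives the stated rate.

If $\mathcal X$ is geodesic, so is its Wasserstein space (Lisini, 2007). Equally spaced points of a geodesic satisfy $\mathcal T(\mu_k,\mu_{k-1})\le N^{-q}V_p(\mu_+,\mu_-)$. Both the sum for this chain and the infimum in (5) therefore lie in $[V_p/\kappa_N,V_p]$. $\square$

**Proposition 1 (one range of scales).** Put $\Gamma=L\log n$, and let $H(k)=\sum_{i=1}^k1/i$, with $H(0)=0$.

Given keys on $X$ and a uniformly random order, call $z$ a *record* if its key is strictly below all earlier keys. This has probability $1/\#\{z':\mathrm{key}(z')\le\mathrm{key}(z)\}$. The expected number of records with key in $(\alpha,\alpha']$ is therefore at most

$$H(\#\{\mathrm{key}\le\alpha'\})-H(\#\{\mathrm{key}\le\alpha\}).\tag{9}$$

*Step 1: partitions.* Fix a *price* $y:X\to[0,\infty)$ with $\int y\,d\rho=1$. For a route $P=(w_0,\dots,w_k)$ in $X$, with $k\ge0$, set

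$$\ell(P)=\sum_{i=1}^kd(w_{i-1},w_i)^q,\qquad y(P)=\sum_{i=1}^ky(w_i).$$

We use the second notation for other functions on $X$ as well. A *site* is a pair $a=(i,j)\in\{0,\dots,L\}^2$, with scales $s_a=2^i$ and $h_a=2^{-j}$. Define

$$g_z^a(w)=\min_{P:z\to w}\Big\{\frac{\ell(P)}{h_a}+\frac{y(P)}{s_a}\Big\},\qquad D_z^a(\xi,\tau)=\min_w\Big\{g_z^a(w)+\frac{\xi_w^q}{h_a\tau^p}\Big\}.$$

For $\tau\in[\frac12,1]$ and $v\in X$,

$$D_z^a(\xi,1)\le D_z^a(\xi,\tau)\le2^pD_z^a(\xi,1),\qquad D_z^a(v,\tau)\le g_z^a(v)\le D_z^a(v,1)+\frac{y(v)}{s_a}.\tag{10}$$

The last inequality follows by appending $v$ to a minimizing route. Whenever $D_z^a(v,1)\le1$, fix such an extended route $P^a_{zv}$. It satisfies

$$\ell(P^a_{zv})\le h_a,\qquad y(P^a_{zv})\le s_a+y(v).\tag{11}$$

Draw $\lambda$ uniformly from $[\frac12,1]$ and, independently, a uniform order on $X$. Let $A_z^a(\xi)=\inf\{\tau>0:D_z^a(\xi,\tau)\le\lambda\}$. Let $Z_a(\xi,\tau)$ be the first $z$ with $A_z^a(\xi)\le\tau$, if there is one. There always is one at $v\in X$, because $D_v^a(v,\tau)=0$.

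Set $n_a(\xi,\lambda)=\#\{z:D_z^a(\xi,1)\le\lambda\}$ and

$$G_a(\xi)=H(n_a(\xi,1))-H(n_a(\xi,2^{-q-1})).$$

Passing from $(i,j)$ to $(i+1,j-1)$ halves every $D_z^a$. Along each of the $2L+1$ antidiagonals, the sum of $G_a$ therefore telescopes to at most $\lceil q+1\rceil H(n)$. Thus

$$\sum_aG_a(\xi)\le C\Gamma.\tag{12}$$

For $v\in X$, let $b_a(v)$ count the changes of $Z_a(v,\cdot)$ on $[\frac12,1]$. These correspond to the records of the keys $A_z^a(v)$ that lie in $(\frac12,1]$. By (9) and the first part of (10), $\mathbb Eb_a(v)\le G_a(v)$. If $\varepsilon=y(v)/s_a\le\frac14$, the second part gives

$$\mathbb Eb_a(v)\le2\int_{1/2}^1\big[H(n_a(v,\lambda))-H(n_a(v,\lambda-\varepsilon))\big]d\lambda\le2\varepsilon G_a(v).$$

Using the first bound when $\varepsilon>\frac14$ and the second otherwise, we obtain

$$(s_a+y(v))\,\mathbb Eb_a(v)\le5y(v)G_a(v).\tag{13}$$

*Step 2: features.* A *block* $\beta$ is either a square $\{i,i+1\}\times\{j,j+1\}$ of sites or an edge $\{L\}\times\{j,j+1\}$. Put $h_\beta=2^{-j}$. For $\mathbf z\in X^\beta$, define

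$$\chi_{\beta,\mathbf z}(\xi)=2\,\big|\{\tau\in[\tfrac12,1]:Z_a(\xi,\tau)=z_a\text{ for all }a\in\beta\}\big|\in[0,1].$$

We claim that

$$\mathbb E\sum_{\beta,\mathbf z}h_\beta|\chi_{\beta,\mathbf z}(\xi)-\chi_{\beta,\mathbf z}(\xi')|^q\le C\Gamma\|\xi-\xi'\|_\infty^q.\tag{14}$$

Write $\bar A$ for $A$ clipped to $[\frac12,1]$. With an empty minimum equal to 1,

$$\chi_{\beta,\mathbf z}=2\Big(\min_{a\in\beta}\ \min_{z\text{ before }z_a}\bar A_z^a-\max_{a\in\beta}\bar A^a_{z_a}\Big)_+.$$

This function is almost surely Lipschitz. Differentiate it along the segment from $\xi$ to $\xi'$, of length $\delta$. The derivative vanishes almost everywhere on $\{\chi=0\}$. Elsewhere, each endpoint of the time interval defining $\chi$ is $\frac12$, $1$, or the arrival time of a record. The intervals of one block are disjoint, so each such time is an endpoint at most twice. By (6), rescaled by $h_a$, almost everywhere

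$$\sum_{\mathbf z}h_\beta|\partial_\sigma\chi_{\beta,\mathbf z}|^q\le C\delta^q\sum_{a\in\beta}\sum_z\mathbf 1\big[z\text{ is a record of }A^a,\ \tfrac12<A_z^a<1\big]\,|\partial_\lambda A_z^a|.$$

Fix $\sigma$ and the order, integrate in $\lambda$, and substitute $\tau=A_z^a$. Then $\lambda=D_z^a(\xi(\sigma),\tau)$, and the record condition says that $z$ is a record of the keys $D^a_\cdot(\xi(\sigma),\tau)$. For each $\tau$, (9) and (10) bound the expected number of these records with key in $(\frac12,1]$ by $G_a(\xi(\sigma))$. Each site lies in at most four blocks, so (12) and Jensen's inequality in $\sigma$ prove (14).

Give $\chi_{\beta,\mathbf z}$ the weight $h_\beta/(C\Gamma)$ and average over the randomness. This defines an admissible family $\Lambda_y$.

*Step 3: expansion of a potential.* Suppose that $f_+(u)-f_-(v)\le d(u,v)^q$ on $X$, and shift both functions so that $\min f_-=0$. Put

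$$\zeta=f_--f_+\ge0,\qquad\phi(z)=\min_w\{f_-(w)+2^pd(w,z)^q\}\in[0,2^p].$$

Since $d(w,w')^q\le2^p(d(w,z)^q+d(w',z)^q)$, we have

$$f_+(w)-2^pd(w,z)^q\le\phi(z)\le f_-(w)+2^pd(w,z)^q.$$

In particular, $f_+\le\phi\le f_-$. Apply these bounds on the first step of a route $P:z\to v$, and the constraint on $f_\pm$ on the later steps. Switching between $f_+$ and $f_-$ costs $\zeta$ at each point visited, so

$$|\phi(z)-\phi(v)|\le2^p\ell(P)+\zeta(P).$$

Fix $v\in X$ and $\tau\in[\frac12,1]$. Write $z_a=Z_a(v,\tau)$, $\phi_a=\phi(z_a)$ and $e_a=\zeta(P^a_{z_av})$. By (11), $|\phi_a-\phi(v)|\le2^ph_a+e_a$. For adjacent sites $a,a'$, let $\omega_{aa'}$ be $\phi_{a'}-\phi_a$ clipped at $\pm2^p(h_a+h_{a'})$. Then $\omega$ is antisymmetric, and

$$|\omega_{aa'}-(\phi_{a'}-\phi_a)|\le e_a+e_{a'}.$$

For a square, let $c_{\beta,\mathbf z}$ be the sum of $\omega$ around the cycle

$$(i,j)\to(i,j+1)\to(i+1,j+1)\to(i+1,j)\to(i,j).$$

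For an edge, let $c_{\beta,\mathbf z}=\omega_{(L,j),(L,j+1)}$, with $\phi_{(L,0)}$ added when $j=0$. These coefficients depend on $(v,\tau)$ only through $\mathbf z$. Unclipped differences sum to zero around a square, so

$$|c_{\beta,\mathbf z}|\le Ch_\beta\ \text{ for all blocks},\qquad|c_{\beta,\mathbf z}|\le2\sum_{a\in\beta}e_a\ \text{ for squares}.\tag{15}$$

Sum the coefficients over all blocks. Interior edges cancel, and the edge blocks cancel the side $i=L$. The remaining sides contribute as follows.

- The side $i=0$ gives $\phi_{(0,L)}-\phi_{(0,0)}$, with error at most $2\sum_je_{(0,j)}$.
- The side $j=L$ gives at most $CL2^{-L}$ in absolute value.
- The side $j=0$ is never clipped and gives $\phi_{(0,0)}-\phi_{(L,0)}$.

With the added term $\phi_{(L,0)}$, the total is within $3\sum_je_{(0,j)}+CL2^{-L}$ of $\phi(v)$. Averaging over $\tau$ yields

$$\Big|\phi(v)-\sum_{\beta,\mathbf z}c_{\beta,\mathbf z}\chi_{\beta,\mathbf z}(v)\Big|\le6\int_{1/2}^1\sum_je_{(0,j)}\,d\tau+CL2^{-L}.\tag{16}$$

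Now let $\mu\le M\rho$ be a distribution, so that $\mu+\rho\le2M\rho$. Any $\chi$ with values in $[0,1]$ satisfies

$$\Big|\int\chi\,d(\mu-\rho)\Big|\le W^q(\chi_\#\mu,\chi_\#\rho)+(\mu+\rho)(0<\chi<1),\tag{17}$$

because $|x-x'|=|x-x'|^q$ for $x,x'\in\{0,1\}$. For each $\beta$ and $v$, at most $2\sum_{a\in\beta}b_a(v)$ tuples have $0<\chi_{\beta,\mathbf z}(v)<1$. Define

$$R_y(\zeta)=\mathbb E\int\Big[6\int_{1/2}^1\sum_je_{(0,j)}\,d\tau+2\sum_{\beta\text{ square}}\ \sum_{\mathbf z:\,0<\chi_{\beta,\mathbf z}(v)<1}\ \sum_{a\in\beta}\zeta(P^a_{z_av})\Big]d\rho(v).$$

This is a linear form in $\zeta$. Its coefficients are nonnegative and do not depend on $f_\pm$ or $\mu$. The scales $s_a$ within a block differ by a factor of at most two, so (11)–(13) give

$$R_y(y)\le C_1\Gamma\tag{18}$$

for a constant $C_1$ depending only on $p$.

On edge blocks $s_a=2^L$. By (12) and (13), their last terms in (17), weighted by $|c_{\beta,\mathbf z}|$, have expected total at most $CM\Gamma2^{-L}$. Combining (15)–(17) and taking expectations gives

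$$\int\phi\,d(\mu-\rho)\le C\Gamma S_{\Lambda_y}(\mu,\rho)^q+2MR_y(\zeta)+CM\Gamma2^{-L}.\tag{19}$$

*Step 4: mixing prices.* Regard each $R_y$ as a vector in $\mathbb R^X$. We claim that their convex hull meets the open convex set

$$\{R:R(v)<2C_1\Gamma\rho(v)\text{ for all }v\}.$$

Otherwise a nonzero vector $y$ separates the two sets. It is nonnegative, because the open set is unbounded below in each coordinate. Normalize it so that $\int y\,d\rho=1$. Separation then gives $R_y(y)\ge2C_1\Gamma$, contradicting (18).

Take a convex combination that lies in the open set, and let $\Lambda^1$ be the same mixture of the families $\Lambda_y$. Since $\phi$ does not depend on $y$, averaging (19) gives

$$\int\phi\,d(\mu-\rho)-4MC_1\Gamma\int\zeta\,d\rho\le CM\Gamma\big(S_{\Lambda^1}(\mu,\rho)^q+2^{-L}\big).\tag{20}$$

*Step 5: bounded densities.* Put $\eta=(1+4MC_1\Gamma)^{-1}$ and $\rho'=(1-\eta)\rho+\eta\mu$. Choose $f_\pm$ to be optimal dual potentials for $(\rho',\rho)$. Then

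$$W^q(\rho',\rho)=\eta\Big(\int f_+\,d\mu-\int f_-\,d\rho\Big)-(1-\eta)\int\zeta\,d\rho\le C\big(S_{\Lambda^1}(\mu,\rho)^q+2^{-L}\big),$$

by $f_+\le\phi\le f_-$ and (20).

The distributions $\nu_k=(1-\eta)^k\rho+(1-(1-\eta)^k)\mu$ start at $\rho$ and converge to $\mu$. Replacing $\rho$ by $\rho'$ turns $\nu_k$ into $\nu_{k+1}$, so $W(\nu_k,\nu_{k+1})\le(1-\eta)^{k/q}W(\rho',\rho)$. The geometric series sums to at most $q/\eta$. Hence

$$W(\mu,\rho)\le CM\Gamma\big(S_{\Lambda^1}(\mu,\rho)+2^{-L/q}\big)\qquad\text{whenever }\mu\le M\rho.\tag{21}$$

*Step 6: arbitrary densities.* We use the padded partition trees of Mendel & Naor (2007, Section 3). There are random, successively finer partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots$ with two properties:

- Cells of $\mathcal P_k$ have diameter at most $\Delta_k=8^{-k}\operatorname{diam}X$.
- Each point is *padded* with probability at least $\frac12$. This means that, for all $k$, it is at distance at least $\delta_k=\Delta_k/(C\log n)$ from every point outside its cell.

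Let $Y$ be the set of padded points. For $k\ge1$ and each $E\in\mathcal P_k$ meeting $Y$, let $\psi_{k,E}$ be the distance to $E\cap Y$, clipped to $[\delta_k/4,\delta_k/2]$. Wherever this distance lies strictly between the clipping levels, every nearest point of $Y$ belongs to $E$, and the distance to $Y$ determines $k$. These regions are therefore disjoint. Integrating along a segment gives

$$\sum_{k,E}|\psi_{k,E}(\xi)-\psi_{k,E}(\xi')|\le\|\xi-\xi'\|_\infty.$$

So unit weights, averaged over the partitions, define an admissible family $\Lambda^2$. For any distribution $\mu$ on $X$, padding gives

$$W^q\big((\psi_{k,E})_\#\mu,(\psi_{k,E})_\#\rho\big)\ge(\delta_k/4)^q\,[\mu(E\cap Y)-\rho(E)]_+.$$

Match $\mu|_Y$ into $\rho$ greedily inside cells, from singletons upward. The unmatched mass leaving $E\in\mathcal P_k$ is the positive part above. Mass matched at level $k-1$ moves at most $\Delta_{k-1}$. The expected cost is thus at most $(C\log n)^qS_{\Lambda^2}(\mu,\rho)^q$.

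Average these plans, and divide the row of each $x$ by $\Pr(x\in Y)\ge\frac12$. The result transports $\mu$ to a distribution $\mu'\le2\rho$ with

$$W(\mu,\mu')\le C\log n\,S_{\Lambda^2}(\mu,\rho).$$

Apply (21) to $\mu'$, using $S_{\Lambda^1}(\mu',\rho)\le S_{\Lambda^1}(\mu,\rho)+W(\mu,\mu')$. For $\Lambda=\frac12(\Lambda^1+\Lambda^2)$ and every $\mu$, we obtain

$$W(\mu,\rho)\le C\Gamma\log n\,\big(S_\Lambda(\mu,\rho)+2^{-L/q}\big).\tag{22}$$

Finally, $\mu_\pm\le\rho/\min(\pi,1-\pi)$, and convexity gives $S_\Lambda(\mu_\pm,\rho)\le S_\Lambda(\mu_+,\mu_-)$. Apply the better of (21) and (22) to both classes, and use the triangle inequality. $\square$

**Theorem 2 (label-free decomposition).** For $k\in\mathbb Z$, let $\tilde d_k(u,v)$ be the infimum of the costs of finite chains from $u$ to $v$. A step is free if both its ends lie in one ball of radius $n^{k-6}$ about a sample point. Any other step costs its length. A chain needs each ball at most once, so

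$$d-2n^{k-5}\le\tilde d_k\le d.$$

Put $d_k=\min(\tilde d_k,n^k)$ and $\xi^k(v)=(d_k(x_i,v))_i$. We first show that

$$\sum_k\|\xi^k(u)-\xi^k(v)\|_\infty^q\le Cd(u,v)^q.\tag{23}$$

Let $\delta=d(u,v)>0$, and let $r$ be the distance from $\{u,v\}$ to the sample. Each term is at most $\min(\delta,n^k)^q$. It vanishes if $n^{k-6}>r+\delta$ or if $r\ge2n^k$. The terms with $n^k\le\delta$ are bounded by a geometric series. Every other nonzero term has $(r+\delta)/3<n^k\le n^6(r+\delta)$, which allows at most nine values of $k$. This proves (23).

For each $k$, apply Proposition 1 to the pooled empirical distribution under $d_k/n^k$, identifying points at distance zero. Scale the features back and compose them with $\xi^k$. By (23), the sum of these families divided by a constant is admissible on $\mathcal X$. Call it $\Lambda$.

Given a labeling with $W>0$, choose $k$ with $n^2W<n^k\le n^3W$. For the cost $\min(d,n^k)^q$, some optimal plan has entries that are integer multiples of $1/(n_+n_-)$. Its cost is at most $W^q<n^{kq-2}$, so it uses no pair at distance $n^k$ or more. Truncation therefore leaves $W$ unchanged, and the Wasserstein distance under $d_k$ is at least $W-2n^{k-5}\ge W/2$. Proposition 1 gives

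$$W/2\le CBL\log n\,\big(S_\Lambda+n^32^{-L/q}W\big).$$

Take $L=\lceil C'\log n\rceil$, with $C'$ large enough in terms of $p$ that the last term contributes at most $W/4$. The theorem follows from (2). $\square$

**Corollary 1 (population version).** For $L=2,4,8,\dots$, take a $2^{-L/q}$-net of the support of $\rho$. A volume bound allows its size $n$ to satisfy $\log n\le CmL$. Move the distributions to the net by one nearest-point map, and discard points of zero pooled mass. This changes $W$, and $S_\Lambda$ for every admissible $\Lambda$, by at most $2\cdot2^{-L/q}$. Proposition 1 supplies $\Lambda_L$ with

$$W\le Cm^2L^3(S_{\Lambda_L}+2^{-L/q}).$$

The family $\Lambda=\sum_L\Lambda_L/L$ is admissible, and $S_{\Lambda_L}\le LS_\Lambda$. Some $L\le C\log(2m/W)$ makes the additive term at most $W/2$. $\square$

**Theorem 3 (necessary losses).** *(a)* Take the circle of length $3/2$ with its arc metric. Let $\mu_-$ be uniform on $[0,1]$ and $\mu_+$ uniform on $[\varepsilon,1+\varepsilon]$, where $1/\varepsilon$ is a large integer. For $x$ and $w$ in the respective supports of $\mu_+$ and $\mu_-$,

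$$q\varepsilon^p(x-w)-p\varepsilon^q\le d(x,w)^q.$$

This is Young's inequality if $d(x,w)=|x-w|$. Otherwise $d(x,w)\ge\frac12-\varepsilon$, and it holds for small $\varepsilon$. Integrating against any coupling gives $W\ge\varepsilon$, and translation attains this value.

Consider the chain of translations by $\delta=\varepsilon/N$. Every step has $S_\Lambda\le\delta$, so it suffices to show that $\sup_\Lambda S_\Lambda<\delta$ on the first step. If not, there is a sequence of 1-Lipschitz maps $\Psi$ into $L_q$ spaces with

$$\int_0^1\|\Psi(x+\delta)-\Psi(x)\|^q\,dx\to\delta^q.$$

The norms are equicontinuous and at most $\delta$, so they tend to $\delta$ uniformly. By uniform convexity of $L_q$, consecutive increments over intervals of length $\delta/2$ become equal in the limit, and their norms tend to $\delta/2$. Hence $\|\Psi(1)-\Psi(0)\|\to1$. This contradicts $d(0,1)=\frac12$.

*(b)* Take a family of bounded-degree regular expanders with their graph metrics. For every real function $\psi$, the average of $|\psi(u)-\psi(v)|^q$ over all pairs is at most $C$ times its average over edges (Matoušek, 1997). Label a single vertex $v$ positive. Then

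$$S_\Lambda^q=\frac1{n-1}\sum_{u\ne v}\int|\psi(u)-\psi(v)|^q\,d\Lambda.$$

By admissibility, the average of this quantity over $v$ is at most $C$. Bounded degree gives $W\ge c\log n$ for every $v$.

*(c)* Place $M$ equally spaced points on the unit circle and join neighbors by edges. Choose $J=\lfloor M/m\rfloor$ edge-disjoint arcs of $m=\lceil M^{1/q}\rceil$ edges each. For an arc $\alpha$, delete its interior points and list the rest in order as $x_0,\dots,x_k$, where $k=M-m$. Take $x_0,\dots,x_{k-1}$ as positive examples and $x_1,\dots,x_k$ as negative examples, so that $n=2k$.

Every matching contains a chain from $x_0$ to $x_k$. Draw each step along its shorter arc. Either one step spans $\alpha$, or the steps cover the complementary arc. In the first case the cost is at least $c(m/M)^q$. In the second, the steps have total length at least $c$, and each has length at least $c/M$. In both cases, for large $M$,

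$$kW^q\ge cM^{-p}.$$

For a feature $\psi$, let $\Delta_e$ be its absolute increment along the edge $e$. The sorted matching gives

$$kW^q(\psi_\#\mu_+,\psi_\#\mu_-)=\int\operatorname{gap}_\alpha(t)^p\,dt.$$

The integral runs between $\psi(x_0)$ and $\psi(x_k)$, and $\operatorname{gap}_\alpha(t)$ is the length of the interval between consecutive sample values that contains $t$.

Almost every such $t$ is crossed both by an edge in $\alpha$ and by an edge outside $\alpha$. Each crossing edge $e\notin\alpha$ has $\operatorname{gap}_\alpha(t)\le\Delta_e$. If several arcs contribute at $t$, charge each to a crossing edge in the cyclically next contributing arc. If only one contributes, charge it to a crossing edge outside it. No edge is charged twice at the same $t$. Integrating over $t$ and $\Lambda$ gives

$$\sum_\alpha kS_\Lambda(\mu_+^\alpha,\mu_-^\alpha)^q\le\int\sum_e\Delta_e^q\,d\Lambda\le CM^{-p}.$$

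Some arc therefore satisfies $S_\Lambda^q/W^q\le C/J\le Cn^{-p/q}$. $\square$
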